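\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{The Usable Frequency Spectrum of Quantum Neural Networks:\\ A Sharp Area Law for Amplitude and Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The frequency spectrum of a Quantum Neural Network (QNN) lists the frequencies that may occur in its output. It does not say how strongly they can occur together once the observable is fixed. We determine this trade-off to exponential order. Call a degree $K$ usable at amplitude $\varepsilon$ if every real trigonometric polynomial of degree $K$ and supremum norm at most $\varepsilon$ is the output of a QNN that measures one Pauli $Z$. For sub-generators of any fixed dimension we give an explicit formula for the growth rate of the largest usable degree. With work qubits available, it depends on the numbers $R$ of data qubits and $L$ of layers only through the area $A=RL$. For single-qubit sub-generators, $K\approx 2^A/\varepsilon^2$ down to $\varepsilon=2^{-A/4}$, and the maximal rate $3^A$ is first reached at $\varepsilon=2^{-A/3}$. A random, degenerate encoding attains the bound, and no choice of real eigenvalues, depth or workspace improves on it. We also find the exact exponential rate at which QNNs approximate Gaussian random fields of any smoothness in any dimension. Finally, we prove that QNNs with an integer spectrum of maximal size, including those with ternary or Golomb encoding, are not universal under any bound on the norm of the observable.
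\end{abstract}

\section{Introduction}

Quantum Neural Networks (QNNs) are circuits in which trainable unitaries alternate with gates $e^{-ixH}$ that encode an input $x$. Their output
\[
f(x)=\langle 0|U^\dagger(x)MU(x)|0\rangle
\]
is a finite Fourier sum. Its frequencies lie in a set $\Omega$, the \textbf{frequency spectrum}, which is determined by the eigenvalues of the \textbf{sub-generators} $H$ \cite{SSM}. Suppose there are $R$ data qubits and $L$ layers, and every sub-generator has dimension $k=2^q$. Then the circuit contains $n=A/q$ encoding gates, where $A=RL$ is its \textbf{area}. Holzer and Turkalj \cite{HT} showed that the attainable spectra depend only on $A$, and that the largest one has $(k^2-k+1)^n$ elements.

One studies $\Omega$ in order to learn which functions a QNN can represent. The spectrum answers this question only if $M$ may have arbitrarily large norm. In practice $M=Z\otimes\Id$, and resolving an output of size $\varepsilon$ takes about $\varepsilon^{-2}$ shots. We therefore consider the \textbf{usable bandwidth} $K(R,L,\varepsilon)$. It is the largest $K$ such that every real trigonometric polynomial $g$ of degree at most $K$ with $\norm{g}_\infty\le\varepsilon$ is the output of some QNN of shape $(R,L)$ with $k$-dimensional sub-generators and observable $Z\otimes\Id$. As in \cite{SSM,HT}, the trainable unitaries are arbitrary. We also allow work qubits on which no data is encoded.

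Our main theorem determines $K(R,L,\varepsilon)$ up to subexponential factors. For $k=2$ and $\varepsilon^{-2}=2^{uA}$ it reads
\begin{equation}\label{eq:qubit}
\lim_{A\to\infty}\frac{\log_2K(R,L,\varepsilon)}{A}=
\begin{cases}
1+u, & 0<u\le 1/2,\\
u+h_2(u), & 1/2\le u\le 2/3,\\
\log_2 3, & u\ge 2/3,
\end{cases}
\end{equation}
where $h_2$ is the binary entropy in bits. The formula has a simple reading. There are $\binom Aw2^w$ ways to form a frequency from exactly $w$ gates, and each is available from a fraction $2^{-w}$ of the basis states. Such a frequency counts fully if $2^{-w}\ge\varepsilon^2$, and with weight $2^{-w}/\varepsilon^2$ otherwise.

\subsection{Related Work and Our Contribution}

Schuld, Sweke and Meyer \cite{SSM} proved universality for encodings whose spectra contain arbitrarily long integer intervals around $0$. Their observable depends on the target and has no norm bound. Exponentially large spectra were constructed in \cite{STJ,PS,KSFM}, and \cite{HT} extended the maximal \textbf{ternary} and \textbf{Golomb} encodings to all shapes. That paper also asks whether universality survives when the observable is fixed in advance, and what area invariance implies beyond the spectrum. With a fixed observable, $A$ equal rotations in sequence realize all real trigonometric polynomials of degree $A$ bounded by $1$ \cite{YYLW,WZYW}, which gives a bandwidth linear in the area.

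Several works show that a large spectrum comes with small coefficients. Mhiri et al.\ \cite{Mhiri} relate the variance of a Fourier coefficient under random parameters to the degeneracy of its frequency. Sulimov and Lehmann \cite{SL} compute the largest value of a single coefficient for a product input state. Caro et al.\ \cite{Caro} bound the metric entropy of QNNs in terms of $|\Omega|$. Cheng, Hsieh and Yeh \cite{CHY} bound the fat-shattering dimension of measurements on $\C^d$ by $O(d/\varepsilon^2)$. The last two bounds have the form of the third and the first branch of \eqref{eq:qubit}. To our knowledge, the middle branch, the two thresholds and the matching construction are new.

We prove three results.
\begin{itemize}
\item Theorem~\ref{thm:main} gives the growth rate of the usable bandwidth for every $k$. The representation is exact and applies to every target polynomial. The converse allows approximation and trainable real eigenvalues, as in \cite{Jad}.
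\item Theorem~\ref{thm:rate} gives the optimal approximation rate for Gaussian fields of smoothness $\alpha$ in $N$ variables. For $k=2$, the rate suggested by the maximal spectrum is attainable if and only if $\alpha/N\ge\frac13\log_32\approx0.2103$.
\item Theorem~\ref{thm:nonuniv} shows that an integer spectrum of maximal size rules out universality with a fixed observable.
\end{itemize}
Table~\ref{tab:overview} compares the representation results.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Encoding & Amplitude $\varepsilon=2^{-uA/2}$ & Degree & Source\\
\midrule
Equal rotations in sequence & $u=0$ & $A$ & \cite{YYLW,WZYW}\\
Ternary & not specified & $(3^A-1)/2$ & \cite{STJ,PS,HT}\\
\textbf{Random} & $0<u\le1/2$ & $2^{(1+u-o(1))A}$ & Theorem~\ref{thm:main}\\
\textbf{Random} & $1/2\le u\le2/3$ & $2^{(u+h_2(u)-o(1))A}$ & Theorem~\ref{thm:main}\\
\textbf{Random} & $u\ge2/3$ & $3^{(1-o(1))A}$ & Theorem~\ref{thm:main}\\
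\bottomrule
\end{tabular}
\caption{Representation of arbitrary trigonometric polynomials for $k=2$. The exponents in the last three rows are optimal among all QNNs.}
\label{tab:overview}
\end{table}

The main difficulty is that the encoding has only $nk$ random parameters, while we must bound the norm of a matrix of size about $k^n$ built from an arbitrary target. Results on random submatrices with independently selected indices, such as \cite{BT}, do not apply. We use the trace method and evaluate each term along the syndrome trellis of a linear code \cite{Wolf}. The step-by-step norm estimate is in the spirit of Buchholz \cite{Buch}. The equidistribution of random subset sums, which we need in a quantitative form, goes back to Erd\H{o}s and R\'enyi \cite{ER}.

\subsection{Structure of the Paper}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:qnn} describes the model and two basic tools. Sections~\ref{sec:main}, \ref{sec:rate} and \ref{sec:nonuniv} present the three theorems, and Section~\ref{sec:examples} evaluates the formulas. The longer proofs are in Appendices~\ref{app:entropy}--\ref{app:nonuniv}.

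\section{Notations}\label{sec:notation}

Following \cite{HT}, we write $[k]=\{0,\dots,k-1\}$, $\Z_K=\{-K,\dots,K\}$ and $\Delta X=X-X$. Logarithms are natural unless a base is shown. Norms and inner products of functions refer to $[0,2\pi]^N$ with normalized Lebesgue measure, and $\Pi_K$ is the orthogonal projection onto the frequencies in $\Z_K^N$. Matrices carry the operator norm. The dimension $k=2^q\ge2$ and the number $N$ of variables are fixed. Constants may depend on fixed parameters, but not on the number of gates.

\begin{definition}[Encodings and Words]
An \textbf{encoding} is the list $a=(a_{r,i})\in\R^{nk}$ of the eigenvalues of $n$ sub-generators. For $j\in[k]^n$, let $e_j\in\{0,1\}^{nk}$ have its ones at the positions $(r,j_r)$. Put
\[
\lambda_j=a\cdot e_j,\qquad \Lambda=\{\lambda_j\mid j\in[k]^n\},\qquad \Omega=\Delta\Lambda .
\]
A \textbf{word} is a vector $\delta=e_j-e_{j'}$. Its \textbf{weight} is the Hamming distance of $j$ and $j'$, and its \textbf{frequency} is $a\cdot\delta$. In $N$ variables, each variable has its own $n$ sub-generators, so that $j\in[k]^{nN}$ and $\lambda_j\in\R^N$.
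\end{definition}

Every $j\in[k]^n$ has $D_w=\binom nw(k-1)^w$ neighbours at distance $w$. There are $V_w=k^wD_w$ words of weight $w$, and each comes from $k^{n-w}$ pairs $(j,j')$. In total there are $(k^2-k+1)^n$ words.

\begin{definition}[Bandwidth Exponent]
Let $h(t)=-t\log t-(1-t)\log(1-t)+t\log(k-1)$. For $0<\varepsilon\le1$ and $s\ge0$ define
\[
\Phi_n(\varepsilon)=\sum_{w=0}^nD_w\min\{k^w,\varepsilon^{-2}\},\qquad
\kappa(s)=\max_{0\le t\le1}\bigl(h(t)+\min\{t\log k,2s\}\bigr).
\]
\end{definition}

By Stirling's formula, $\Phi_n(e^{-sn})=e^{\kappa(s)n+O(\log n)}$. The concave functions $h(t)$ and $h(t)+t\log k$ are largest at $t_0=1-1/k$ and $t_1=1-1/(k^2-k+1)$, respectively. Hence the maximum defining $\kappa(s)$ is attained at the point of $[t_0,t_1]$ closest to $u=2s/\log k$, and
\begin{equation}\label{eq:kappa}
\kappa(s)=
\begin{cases}
\log k+2s, & u\le t_0,\\
h(u)+2s, & t_0\le u\le t_1,\\
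\log(k^2-k+1), & u\ge t_1.
\end{cases}
\end{equation}
This function is continuous, concave and nondecreasing, and $\kappa(s)>\log k$ for $s>0$.

Let $\zeta_\omega$, $\omega\in\Z^N\setminus\{0\}$, be standard complex Gaussians, independent except that $\zeta_{-\omega}=\overline{\zeta_\omega}$. For a finite symmetric set $B\not\ni0$, the function $\sum_{\omega\in B}\zeta_\omega e^{i\omega\cdot x}$ is a standard Gaussian vector in the $|B|$-dimensional space of real functions with frequencies in $B$. We use the following standard facts.

\begin{lemma}[Gaussian Estimates]\label{lem:gauss}\leavevmode
\begin{itemize}
\item[(a)] Let $E_\omega$ be finitely many $d\times d$ matrices with $E_{-\omega}=E_\omega^\dagger$. Put $T=\sum\zeta_\omega E_\omega$ and $v=\norm{\sum E_\omega E_\omega^\dagger}$. Then $\E\norm T\le\sqrt{2v\log(2d)}$ and $\Pr(\norm T>y\sqrt v)\le2de^{-y^2/2}$.
\item[(b)] If $\xi$ is a standard Gaussian vector in a Euclidean space, then a bounded subset $X$ can be covered by $\exp\bigl(C\varepsilon^{-2}(\E\sup_{f\in X}\langle f,\xi\rangle)^2\bigr)$ balls of radius $\varepsilon$.
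\item[(c)] A real centred Gaussian trigonometric polynomial $g$ with frequencies in $\Z_K^N$, $K\ge1$, and pointwise variance at most $v$ satisfies $\Pr(\norm g_\infty>2y\sqrt v)\le(CK)^Ne^{-y^2/2}$.
\end{itemize}
\end{lemma}

Part (a) is the bound for matrix Gaussian series \cite{Tropp}, since $\E T^2=\sum E_\omega E_\omega^\dagger$. Part (b) is Sudakov's inequality \cite{LT}. Part (c) follows from Bernstein's inequality and a union bound over a grid.

\section{Quantum Neural Networks with a Bounded Observable}\label{sec:qnn}

\begin{definition}[Quantum Neural Networks]
Let $q$ divide $R$. A univariate \textbf{QNN of shape} $(R,L)$ has output $\langle0|U^\dagger(x)MU(x)|0\rangle$, where
\[
U(x)=W^{(L+1)}S_L(x)W^{(L)}\cdots S_1(x)W^{(1)},\qquad
S_l(x)=\Bigl(\bigotimes_{r=1}^{R/q}e^{-ixH_{r,l}}\Bigr)\otimes\Id .
\]
The $H_{r,l}$ are Hermitian $k\times k$ matrices, the $W^{(l)}$ are unitary, $M$ is Hermitian, and $\Id$ acts on any finite number of \textbf{work qubits}. In $N$ variables, the encoding layers of the different variables are placed side by side or one after another, as in the parallel and sequential ansatz of \cite{HT}. We write $\cF_n$ for the set of all outputs with $\norm M\le1$ and $n$ sub-generators per variable, over all encodings and shapes.
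\end{definition}

By absorbing changes of basis into the $W^{(l)}$, we may take the sub-generators to be diagonal. Our constructions are phrased in terms of the following quantity.

\begin{definition}[Cost]
Fix an encoding. For a probability vector $p$, let $\psi_p(x)=\sum_j\sqrt{p_j}\,e^{-i\lambda_j\cdot x}|j\rangle$. We write $\psi$ if $p$ is uniform. The \textbf{cost} of a real function $g$ is the infimum of $\norm M$ over all $p$ and Hermitian $M$ with $g=\langle\psi_p|M|\psi_p\rangle$.
\end{definition}

The \textbf{dense encoding} with $\ell$ sub-generators has $a_{r,i}=ik^r$ for $r\in[\ell]$. For $k=2$ this is the binary encoding. Its basis states are labelled by their eigenvalues $z\in[Y]$, where $Y=k^\ell$. For integers $|y|\le Y/2$, put
\begin{equation}\label{eq:shift}
X_y=\frac{Y}{Y-|y|}\sum_{z:\ z,z+y\in[Y]}|z+y\rangle\langle z| .
\end{equation}
Then $\langle\psi|X_y|\psi\rangle=e^{iyx}$, $X_{-y}=X_y^\dagger$ and $\norm{X_y}\le2$.

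\begin{lemma}[Properties of the Cost]\label{lem:cost}\leavevmode
\begin{itemize}
\item[(a)] The cost is homogeneous and subadditive, and adding sub-generators does not increase it.
\item[(b)] If $g=\sum_{\omega\in\Omega}c_\omega e^{i\omega\cdot x}$ is real, then $\cost(g)\le\sum|c_\omega|$.
\item[(c)] If $\cost(g)<1$, then $g$ is the output of a QNN with the given encoding and observable $Z\otimes\Id$, in every shape of area $qn$ and in either ansatz.
\item[(d)] If every variable carries the dense encoding and the real function $g$ has frequencies in $\Z_Q^N$, where $1\le Q\le Y/2$, then $\cost(g)\le(1+CQ^{N+1}/Y)\norm g_\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Substituting $T_{jj'}=\sqrt{p_j}M_{jj'}\sqrt{p_{j'}}$ shows that
\[
\cost(g)=\inf\Bigl\{\tr\Gamma\ \Big|\ \Gamma\text{ diagonal},\ -\Gamma\le T\le\Gamma,\ g=\sum_{j,j'}T_{jj'}e^{i(\lambda_j-\lambda_{j'})\cdot x}\Bigr\}.
\]
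This gives subadditivity. An added sub-generator can be left in an eigenstate, which completes (a). For (b), a pair of frequencies $\pm\omega$ needs two off-diagonal entries of $T$ and two entries $|c_\omega|$ of $\Gamma$. The constant term needs one entry of each.

For (c), choose $p$ and $M$ with $\norm M\le1$. Prepare $\psi_p(0)$ on work qubits, and for each layer swap the appropriate registers onto the data qubits and back. This produces $\psi_p(x)$. With one more qubit in the state $|0\rangle$, the matrix
\[
\begin{pmatrix}M&\sqrt{1-M^2}\\ \sqrt{1-M^2}&-M\end{pmatrix}
\]
has expectation $g(x)$. It is a traceless Hermitian unitary, so the last trainable unitary can rotate it to $Z\otimes\Id$.

For (d), take $M=\sum_\omega\hat g(\omega)X_{\omega_1}\otimes\dots\otimes X_{\omega_N}$. This is a compression of the operator of multiplication by the polynomial with coefficients $\hat g(\omega)\prod_i(1-|\omega_i|/Y)^{-1}$. Each of these $O(Q^N)$ coefficients differs from $\hat g(\omega)$ by $O(Q/Y)\norm g_\infty$.
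\end{proof}

All our impossibility results rest on the next lemma, which does not involve the shape.

\begin{lemma}[Correlation Bound]\label{lem:corr}
Let $f$ be the output of a QNN with an integer encoding and observable $M$. Every real trigonometric polynomial $\varphi$ satisfies
\[
|\langle f,\varphi\rangle|\le\norm M\cdot\bigl\|(\hat\varphi(\mu-\lambda))_{\lambda,\mu\in\Lambda}\bigr\| .
\]
\end{lemma}

\begin{proof}
Expanding the encoding gates gives $U(x)|0\rangle=\sum_{\lambda\in\Lambda}e^{-i\lambda\cdot x}v_\lambda$, and $\sum\norm{v_\lambda}^2=1$ by Parseval's identity. Let $T$ be the matrix in the statement and $v=\sum|\lambda\rangle\otimes v_\lambda$. Then $\langle f,\varphi\rangle=\langle v|T\otimes M|v\rangle$.
\end{proof}

\section{An Area Law for the Usable Bandwidth}\label{sec:main}

\begin{theorem}[Amplitude--Bandwidth Law]\label{thm:main}
Let $N=1$, fix $s>0$ and put $\varepsilon=e^{-sn}$. Let $\mathcal G_\beta$ be the set of real trigonometric polynomials $g$ of degree at most $e^{\beta n}$ with $\norm g_\infty\le\varepsilon$.
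\begin{itemize}
\item[(a)] Let $\beta<\kappa(s)$ and $B>0$. For all large $n$ there is a distribution on integer encodings with the following property. For every $g\in\mathcal G_\beta$, with probability at least $1-e^{-Bn}$, the function $g$ is exactly the output of a QNN with the drawn encoding and observable $Z\otimes\Id$, in every shape of area $qn$.
\item[(b)] Let $\beta>\kappa(s)$. For all large $n$ there is a $g\in\mathcal G_\beta$ with $\norm{f-g}_2\ge\varepsilon/(40n)$ for all $f\in\cF_n$.
\end{itemize}
In particular, $K(R,L,e^{-sn})=e^{(\kappa(s)+o(1))n}$, uniformly over all shapes with $RL=qn$.
\end{theorem}

The distribution in (a) does not depend on the target, so the eigenvalues need not be trained. Part (b) shows that training them cannot improve the exponent. It follows from a bound on the size of the whole model class.

\begin{theorem}[Metric Entropy of QNNs]\label{thm:entropy}
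Fix $C_0$, and let $n\ge2$ and $1\le K,\varepsilon^{-1}\le e^{C_0n}$. Then $\Pi_K\cF_n$ can be covered by $\exp\bigl(n^{C}\Phi_{nN}(\varepsilon)\bigr)$ balls of radius $\varepsilon$ in $L_2$.
\end{theorem}

Theorems~\ref{thm:entropy} and \ref{thm:main}(b) are proved in Appendix~\ref{app:entropy}. Part (a) is proved in Appendix~\ref{app:random} with the following encoding.

\begin{definition}[Random Encoding]\label{def:random}
Let $s>0$ and $\log k<\beta<\kappa(s)$. For a large integer $b$, choose a prime $P\in(2e^{\beta b},4e^{\beta b}]$. The \textbf{random encoding} has two parts.
\begin{itemize}
\item[(a)] There are $b$ sub-generators whose eigenvalues are independent and uniform in $[P]$.
\item[(b)] A \textbf{carry register} holds the dense encoding with $b'=\lceil\log_k(2b)\rceil$ sub-generators, with all eigenvalues multiplied by $P$.
\end{itemize}
\end{definition}

In this encoding, with high probability, every integer of modulus below $P/2$ is the frequency of exponentially many words. The maximal encodings of \cite{HT} use each frequency for only one word.

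For $L=1$ no work qubits are needed, since one spare sub-generator supplies the extra qubit in Lemma~\ref{lem:cost}(c). For $L\ge2$ they are necessary. Without them, the output depends smoothly on at most $(L+1)4^R+nk$ real parameters. The usable bandwidth is then at most $k^{n+o(n)}$, which is exponentially smaller than $e^{\kappa(s)n}$.

\section{Approximation of Gaussian Random Fields}\label{sec:rate}

A function of finite smoothness has components of different amplitudes at all scales, and one encoding must serve them all. We solve this problem for the standard random model of such functions.

\begin{definition}[Gaussian Field of Smoothness $\alpha$]
Let $\alpha>0$, and let $\sigma_\omega=\sigma_{-\omega}$ lie between two positive constant multiples of $|\omega|^{-\alpha-N/2}$. We call $g(x)=\sum_{\omega\in\Z^N\setminus\{0\}}\sigma_\omega\zeta_\omega e^{i\omega\cdot x}$ a \textbf{Gaussian field of smoothness} $\alpha$.
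\end{definition}

Periodic Mat\'ern fields with their mean removed are examples. Since $\kappa$ is concave and bounded with $\kappa(0)>0$, the ratio $\kappa(\alpha\beta/N)/\beta$ decreases strictly from $\infty$ to $0$. There is therefore a unique $\beta_*$ with
\[
\beta_*=\kappa(\alpha\beta_*/N),
\]
and it satisfies $\beta_*>\log k$.

\begin{theorem}[Optimal Approximation Rate]\label{thm:rate}
Let $g$ be a Gaussian field of smoothness $\alpha$ in $N$ variables. Almost surely, for every real $c\ne0$ with $\norm{cg}_\infty<1$,
\[
\inf_f\norm{f-cg}=e^{-(\alpha\beta_*+o(1))n},
\]
both in $L_2$ and in the supremum norm. Here $f$ ranges over the outputs of QNNs with observable $Z\otimes\Id$ and any prescribed shape of area $qn$ per variable. Every exponent below $\alpha\beta_*$ is achieved by a sequence of integer encodings that does not depend on $g$.
\end{theorem}

The proof is in Appendix~\ref{app:rate}. For $k=2$, equation \eqref{eq:kappa} gives
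\[
e^{\beta_*}=2^{1/(1-2\alpha/N)}\quad\text{if }\frac\alpha N\le\frac16,
\qquad\qquad
e^{\beta_*}=3\quad\text{if and only if }\frac\alpha N\ge\frac{\log_32}{3}.
\]
For rough or high-dimensional targets, counting frequencies thus overstates the attainable accuracy by an exponential factor.

\section{Maximal Spectra and Universality}\label{sec:nonuniv}

With the observable $Z\otimes\Id$, only targets bounded by $1$ can be approximated. The dense encoding approximates all of them in $L_2$, by parts (c) and (d) of Lemma~\ref{lem:cost} and Fej\'er's theorem. This is a version of the usual phase estimation argument. Encodings with an integer spectrum of maximal size behave differently.

\begin{theorem}[Maximality Excludes Universality]\label{thm:nonuniv}
For every $B>0$ there is a real trigonometric polynomial $g$ with $\norm g_\infty\le1$ such that
\[
\norm{f-g}_2\ge\tfrac12
\]
for the output $f$ of every univariate QNN with $\norm M\le B$, $\Omega\subseteq\Z$ and $|\Omega|=(k^2-k+1)^n$. The same $g$ works for all $k$, all $n$, all shapes and any number of work qubits.
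\end{theorem}

The proof is in Appendix~\ref{app:nonuniv}. The theorem covers the ternary and Golomb encodings of \cite{HT}. The ternary encoding satisfies the hypothesis of the universality theorem in \cite{SSM}, so that theorem becomes false under any uniform bound on the observable. For $Z\otimes\Id$, the answer to the universality question in \cite{HT} therefore depends on the encoding, and it is negative for the maximal encodings constructed there.

\section{Numerical Examples}\label{sec:examples}

Table~\ref{tab:values} evaluates the formulas above; no circuits are simulated. For $k=8$, the usable bandwidth reaches $57^{n-o(n)}$ at small amplitudes, whereas the gap-free range guaranteed by the turnpike encoding of \cite{HT} grows like $49^n$. For $k=2$ and $\alpha=1$, the full rate $3^{-A}$ is attainable in up to four variables and is lost from five variables on.

\begin{table}[ht]
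\centering
\begin{tabular}{ccccc}
\toprule
$k$ & $k^2-k+1$ & $t_0$ & $t_1$ & critical $\alpha/N$\\
\midrule
2 & 3 & $1/2$ & $2/3$ & 0.210\\
4 & 13 & $3/4$ & $12/13$ & 0.249\\
8 & 57 & $7/8$ & $56/57$ & 0.253\\
\bottomrule
\end{tabular}
\qquad
\begin{tabular}{cc}
\toprule
$N$ & $e^{\beta_*}$\\
\midrule
$\le4$ & 3\\
5 & 2.992\\
6 & 2.828\\
10 & 2.378\\
\bottomrule
\end{tabular}
\caption{Left: the two transitions occur at $\varepsilon^{-2}=2^{t_0A}$ and $2^{t_1A}$. The critical smoothness is the least $\alpha/N$ with $e^{\beta_*}=k^2-k+1$. Right: the base of the optimal rate for $k=2$ and $\alpha=1$.}
\label{tab:values}
\end{table}

\section{Conclusion and Outlook}

Once the observable is fixed, the relevant count of frequencies is $\Phi_n(\varepsilon)$ rather than $|\Omega|$. It gives the exponential order of the usable bandwidth and the best approximation rate for Gaussian fields. With work qubits, both depend on the shape only through the area. Degenerate encodings attain these rates, while integer spectra of maximal size do not even give universality.

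Several questions remain. In Theorem~\ref{thm:main}(a), each target is served by almost every encoding, but we have not shown that one encoding serves all targets simultaneously. Theorem~\ref{thm:rate} concerns typical functions, and we have not proved a matching upper bound for the worst function in a H\"older ball. The results are asymptotic and place no limit on the gate count of the trainable unitaries, so they make no claim about efficient compilation or training.

\appendix

\section{Entropy Bound and Converse}\label{app:entropy}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Here $D_w$ and $V_w$ refer to all $nN$ sub-generators.

\emph{Integer encodings.} The \emph{type} of an encoding $a$ is the set of pairs $(\delta,\omega)$ such that $\omega\in\Z_K^N$ is the frequency of the word $\delta$. Each pair is an affine condition on $a\in\R^{nNk}$. The type is determined by the affine subspace that its conditions cut out, and at most $nNk$ of them suffice to cut it out. Hence there are at most
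\[
\bigl(1+3^{nNk}(2K+1)^N\bigr)^{nNk}=e^{O(n^2)}
\]
types, and we may fix one.

Let $w_0$ be the largest integer with $k^{w_0}\le\varepsilon^{-2}$. Call $\omega\in\Z_K^N$ \emph{strong} if it is the frequency of a word of weight at most $w_0$, and \emph{weak} otherwise. Both sets are symmetric, and $0$ is strong. The strong parts of the outputs lie in a unit ball of dimension at most $\sum_{w\le w_0}V_w$. They can therefore be covered by $\exp(Cn\sum_{w\le w_0}V_w)$ balls of radius $\varepsilon/2$.

For the weak parts, let $\varphi=\sum_{\omega\text{ weak}}\zeta_\omega e^{i\omega\cdot x}$. The matrix in Lemma~\ref{lem:corr} is
\[
T=\sum_{\omega\text{ weak}}\zeta_\omega E_\omega,\qquad
E_\omega=\sum_{\lambda:\ \lambda,\lambda+\omega\in\Lambda}|\lambda\rangle\langle\lambda+\omega| .
\]
Up to relabelling, $T$ depends only on the type. The matrix $\sum E_\omega E_\omega^\dagger$ is diagonal. Its entry at $\lambda_j$ counts the values $\lambda_{j'}$ with $\lambda_{j'}-\lambda_j$ weak, and every such $j'$ has distance more than $w_0$ from $j$. Lemmas~\ref{lem:corr} and \ref{lem:gauss}(a) give
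\[
\Bigl(\E\sup_f\langle f,\varphi\rangle\Bigr)^2\le(\E\norm T)^2\le Cn\sum_{w>w_0}D_w .
\]
By Lemma~\ref{lem:gauss}(b), the weak parts can be covered by $\exp(Cn\varepsilon^{-2}\sum_{w>w_0}D_w)$ balls of radius $\varepsilon/2$. Altogether, $\exp(Cn^2\Phi_{nN}(\varepsilon))$ balls suffice for all integer encodings.

\emph{Real encodings.} Split every eigenvalue into its integer and fractional parts. Let $F(x,y)$ be the output when the integer parts receive the input $x$ and the fractional parts receive $y$. Then $f(x)=F(x,x)$, and each $F(\cdot,y)$ is an output with an integer encoding. Each $F(x,\cdot)$ is bounded by $1$ on $\R^N$ and has frequencies in $[-n,n]^N$. By Bernstein's inequality, its $d$-th derivative in any one variable is bounded by $n^d$.

Interpolate in $y$ at $d$ Chebyshev nodes per variable in $[0,2\pi]$. The univariate Lagrange polynomials are bounded by $2$, so the error is at most $2N(2d)^N(\pi n/2)^d/d!$. For a suitable $d=O(n)$ we obtain
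\[
\Bigl\|f-\sum_{l=1}^{d^N}\chi_lf_l\Bigr\|_\infty\le\varepsilon/3 .
\]
Here the $f_l\in\cF_n$ have integer encodings, and the $\chi_l$ are fixed products of Lagrange polynomials with $|\chi_l|\le2^N$.

Each factor of $\chi_l$ has total variation $O(d)$ on the circle, so $\norm{\chi_l-\Pi_Y\chi_l}_2\le CdY^{-1/2}$. By Cauchy--Schwarz, the same number bounds every Fourier coefficient of $\chi_l(f_l-\Pi_{K+Y}f_l)$ in $\Z_K^N$. For a suitable $Y=e^{O(n)}$, replacing all $f_l$ by $\Pi_{K+Y}f_l$ therefore changes $\Pi_K\sum\chi_lf_l$ by at most $\varepsilon/3$ in $L_2$. Finally, cover each $\Pi_{K+Y}f_l$ at radius $\varepsilon'=\varepsilon/(3(2d)^N)$ using the integer case. Since $\Phi_{nN}(\varepsilon')\le(\varepsilon/\varepsilon')^2\Phi_{nN}(\varepsilon)$, the claim follows.
\end{proof}

\begin{lemma}[Distance of a Gaussian Target]\label{lem:small}
Let $s>0$, $\beta>\kappa(s)$ and $K=\lfloor e^{\beta n}\rfloor$. Let $g=\sum\sigma_\omega\zeta_\omega e^{i\omega\cdot x}$ with even, square-summable $\sigma_\omega$. Suppose that $\sigma_\omega\ge\sigma$ on $\Z_K^N\setminus\{0\}$, where $\sigma K^{N/2}=e^{-(s+o(1))Nn}$. For large $n$, with probability at least $1-e^{-K}$, every $f\in\cF_n$ satisfies $\norm{f-g}_2>\sigma K^{N/2}/40$.
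\end{lemma}

\begin{proof}
Put $\varepsilon_0=\sigma K^{N/2}/40$ and $d=(2K+1)^N-1$. Since $\beta>\kappa(s)$, Theorem~\ref{thm:entropy} covers $\Pi_K\cF_n$ by at most $e^d$ balls of radius $\varepsilon_0$. If the conclusion fails, then $\Pi_Kg$ lies within $2\varepsilon_0\le\sigma\sqrt d/20$ of one of the centres. The vector $\Pi_Kg$ has density at most $(2\pi\sigma^2)^{-d/2}$ in a space of dimension $d$, and a ball of radius $y$ in that space has volume at most $(2\pi ey^2/d)^{d/2}$. Each centre therefore contributes probability at most $(\sqrt e/20)^d\le e^{-2d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $g=\sigma\sum_{0<|\omega|\le K}\zeta_\omega e^{i\omega x}$ with $K=\lfloor e^{\beta n}\rfloor$ and $\sigma=\varepsilon/(n\sqrt K)$. By Lemma~\ref{lem:gauss}(c), $\Pr(\norm g_\infty>\varepsilon)\le CKe^{-n^2/16}$, which tends to $0$. Now apply Lemma~\ref{lem:small}.
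\end{proof}

\section{Proofs for the Random Encoding}\label{app:random}

We use the notation of Definition~\ref{def:random}. Indices $j$, eigenvalues $\lambda_j$ and words refer to the $b$ random sub-generators. Let $t\in[t_0,t_1]$ attain the maximum defining $\kappa(s)$, and put
\[
w=\lfloor tb\rfloor,\qquad D=\binom bw(k-1)^w,\qquad V=k^wD,\qquad \theta=\frac DP,\qquad \rho=\frac VP .
\]
We have $\log k<\beta<h(t)+\min\{t\log k,2s\}$. Hence there is an $\eta>0$ such that, for large $b$,
\begin{equation}\label{eq:par}
k^b\le e^{-\eta b}P,\qquad \rho\ge e^{\eta b},\qquad e^{-2(s-\eta)b}\le\theta\le1 .
\end{equation}
Linear algebra is over $\F_P$, whose elements we identify with the integers of modulus below $P/2$. A $d$-dimensional subspace projects injectively onto some $d$ coordinates. It therefore contains at most $3^d$ words, a fact we use repeatedly.

\subsection{Equidistribution of the Frequencies}

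Let $\nu(\omega)$ be the number of words $\delta$ of weight $w$ with $a\cdot\delta\equiv\omega\pmod P$. It is an even function of $\omega$ with expectation $\rho$.

\begin{lemma}\label{lem:flat}\leavevmode
\begin{itemize}
\item[(a)] For every $B>0$ there is an $\eta'>0$ such that, for large $b$, with probability at least $1-e^{-Bb}$, all $\omega$ satisfy $|\nu(\omega)/\rho-1|\le e^{-\eta'b}$.
\item[(b)] There is a constant $C_1$ such that, with probability tending to $1$, no residue modulo $P$ is taken by $\lambda_j$ for more than $C_1$ indices $j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $m$ be a fixed even integer, and let $\delta_1,\dots,\delta_m$ be independent uniform words of weight $w$. Then
\begin{equation}\label{eq:moment}
\E\Bigl(\frac{\nu(\omega)}\rho-1\Bigr)^m
=\E_\delta\Bigl[P^m\,\E_a\prod_{i=1}^m\Bigl(\one[a\cdot\delta_i\equiv\omega]-\frac1P\Bigr)\Bigr].
\end{equation}
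The bracket vanishes unless every $\delta_i$ lies in the span of the others. If the words have rank $m-d$, expanding the product bounds its modulus by $2^mP^d$. Rank $m-d$ has probability at most $C_mV^{-d}$, because $d$ of the words lie in the span of their predecessors. For any fixed $d_0$, the tuples with $d\ge d_0$ therefore contribute at most $C_m\rho^{-d_0}$.

Now suppose that $d<d_0$ and that every word lies in the span of the others. Choose a basis among the words. The $d$ relations that express the remaining words in this basis together involve all $m$ words. So one of them is a minimal dependency among $\ell\ge m/d_0$ words. By Cramer's rule, its coefficients can be taken to be nonzero integers of modulus at most $m!$. When $P>m\cdot m!$, the relation then holds over $\Z$. There are at most $C_m$ possible relations of this kind, and we bound the probability of a fixed one.

Generate each word independently in its $b$ blocks of $k$ entries. With probability $w/b$, a block is the difference of a uniform ordered pair of distinct unit vectors, and otherwise it is zero. The word has weight $w$ with probability at least $1/(b+1)$, and is uniform conditionally on this event. The first entry of a block is symmetric, and it is nonzero with probability $2w/(bk)\ge1/(2k)$.

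Fix a block, and let $z$ be the number of nonzero first entries among the $\ell$ words. Given their positions, the Erd\H{o}s--Littlewood--Offord inequality \cite{Erdos} bounds the probability of the relation in this entry by $2^{-z}\binom z{\lfloor z/2\rfloor}\le(z+1)^{-1/2}$. Since $z$ is binomial, $\E(z+1)^{-1}\le2k/\ell$. By Jensen's inequality and independence of the blocks, the relation holds for uniform words of weight $w$ with probability at most $(b+1)^m(2k/\ell)^{b/2}$. Thus \eqref{eq:moment} is at most
\[
C_m\rho^{-d_0}+C_mP^{d_0}(b+1)^m(2kd_0/m)^{b/2}.
\]
Choose first $d_0$ and then $m$ so that this is at most $P^{-1}e^{-(B+1)b}$ for large $b$. Markov's inequality and a union bound over $\omega$ give (a) with $\eta'=1/m$.

(b) If more than $3^d$ indices share a residue, then there are $j_0,\dots,j_d$ among them such that the words $e_{j_i}-e_{j_0}$, $1\le i\le d$, are linearly independent. This has probability at most $k^{b(d+1)}P^{-d}\le k^be^{-\eta bd}$. Take $d>\eta^{-1}\log k$.
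\end{proof}

\subsection{The Norm Estimate}

For $c:\F_P\to\C$ define
\[
\tau(c)=\max\Bigl\{\max_\omega|c(\omega)|,\ \ \theta^{1/2}\Bigl(\sum_\omega|c(\omega)|^2\Bigr)^{1/2},\ \ \theta\max_{y\in\F_P}\Bigl|\sum_\omega c(\omega)e^{2\pi i\omega y/P}\Bigr|\Bigr\}.
\]

\begin{lemma}[Sums over a Linear Code]\label{lem:code}
Every subspace $\mathcal C\subseteq\F_P^m$ of dimension $d$ satisfies
\[
\Bigl|\sum_{z\in\mathcal C}\prod_{i=1}^mc(z_i)\Bigr|\le\theta^{-d}\tau(c)^m .
\]
\end{lemma}

\begin{proof}
Write $\mathcal C=\{z\mid\sum z_iu_i=0\}$, where $u_1,\dots,u_m$ span $\F_P^{m-d}$. Put
\[
U_i=\spn(u_1,\dots,u_i)\cap\spn(u_{i+1},\dots,u_m),
\]
so that $U_0=U_m=\{0\}$. For $z\in\mathcal C$, the partial sum $z_1u_1+\dots+z_iu_i$ lies in $U_i$. The sum in the statement is therefore the $1\times1$ matrix $T_m\cdots T_1$, where
\[
T_i(v',v)=\sum_{z\in\F_P:\ v'=v+zu_i}c(z),\qquad v\in U_{i-1},\ v'\in U_i .
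\]
Consider the two conditions $u_i\notin\spn(u_1,\dots,u_{i-1})$ and $u_i\notin\spn(u_{i+1},\dots,u_m)$.
\begin{itemize}
\item In every case, $T_i$ is a submatrix of a convolution operator on $\F_P^{m-d}$ whose eigenvalues are exponential sums of $c$. Hence $\norm{T_i}\le\theta^{-1}\tau(c)$.
\item Under the first condition, $v'$ determines $v$ and $z$. The columns then have disjoint supports, so $\norm{T_i}\le(\sum|c(\omega)|^2)^{1/2}\le\theta^{-1/2}\tau(c)$. Under the second condition, the same argument applies to the rows.
\item Under both conditions, every row and column has at most one nonzero entry, which is a value of $c$. Hence $\norm{T_i}\le\tau(c)$.
\end{itemize}
If $o_i$ of the two conditions hold, we have shown that $\norm{T_i}\le\theta^{o_i/2-1}\tau(c)$. Each condition holds for exactly $m-d$ indices, so $\sum o_i=2(m-d)$. Multiplying the bounds proves the lemma.
\end{proof}

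Let $G[c]$ be the matrix indexed by $[k]^b$ whose $(j,j')$ entry is $c(\lambda_j-\lambda_{j'}\bmod P)$ if $j$ and $j'$ have distance $w$, and $0$ otherwise.

\begin{lemma}[Norm of the Restricted Toeplitz Matrix]\label{lem:norm}
Fix an integer $\ell\ge0$ and $B>0$. For large $b$, every deterministic $c$ with $c(-\omega)=\overline{c(\omega)}$ satisfies
\[
\Pr\Bigl(\bigl\|G[c\cdot(\nu/\rho)^\ell]\bigr\|>e^{\eta b/2}\tau(c)\Bigr)\le e^{-Bb}.
\]
\end{lemma}

\begin{proof}
The matrix $G=G[c\cdot(\nu/\rho)^\ell]$ is Hermitian. For a fixed even $m$,
\[
\tr G^m=\rho^{-\ell m}\sum\ \prod_{i=1}^m\Bigl(c(a\cdot\delta_i)\prod_{l=1}^\ell\one[a\cdot(\delta_{i,l}-\delta_i)\equiv0]\Bigr).
\]
The sum runs over closed walks $j_0,\dots,j_m=j_0$ whose steps $\delta_i=e_{j_{i-1}}-e_{j_i}$ have weight $w$, and over arbitrary words $\delta_{i,l}$ of weight $w$.

List first the $\delta_i$ and then the $\delta_{i,l}$. Call a word \emph{new} if it is not in the span of its predecessors. Suppose that $d_1$ of the $\delta_i$ and $d_2$ of the $\delta_{i,l}$ are new. There are $k^b$ choices for $j_0$, at most $D$ for each new step, at most $V$ for each new $\delta_{i,l}$, and at most $3^{m(\ell+1)}$ for every other word. Hence there are at most $C_{m,\ell}\,k^bD^{d_1}V^{d_2}$ such terms.

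Fix one term, and let $X$ be the span of the differences $\delta_{i,l}-\delta_i$. The indicators require $a\in X^\perp$, which has probability $P^{-\dim X}$. Conditionally on this event, $(a\cdot\delta_i)_{i\le m}$ is uniform on a subspace of $\F_P^m$. Its dimension $d$ is the rank of the $\delta_i$ modulo $X$. Thus $d\le d_1$ and $\dim X+d=d_1+d_2$. By Lemma~\ref{lem:code} and $\theta\le1$, the expectation of the term has modulus at most
\[
P^{-\dim X-d}\,\theta^{-d}\,\tau(c)^m\le P^{-d_1-d_2}\,\theta^{-d_1}\,\tau(c)^m=D^{-d_1}P^{-d_2}\,\tau(c)^m .
\]
Since $d_2\le\ell m$ and $\rho\ge1$, summing gives $\E\tr G^m\le C_{m,\ell}\,k^b\tau(c)^m$. By Markov's inequality, the probability in the statement is at most $C_{m,\ell}\,k^be^{-\eta bm/2}$. Choose $m$ large.
\end{proof}

\subsection{Exact Representation}

If $j$ and $j'$ have distance $w$, write
\[
\lambda_j-\lambda_{j'}=\omega(j,j')+y(j,j')P,\qquad |\omega(j,j')|<P/2 .
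\]
Then $|y(j,j')|\le b$, so the matrices \eqref{eq:shift} on the carry register can cancel the second term. Define
\[
E_\omega=\sum_{(j,j'):\ \omega(j,j')=\omega}|j\rangle\langle j'|\otimes X_{-y(j,j')},
\]
where the sum is over pairs at distance $w$. It has $\nu(\omega)k^{b-w}$ terms, and $k^{-w}\rho=\theta$. Therefore
\begin{equation}\label{eq:E}
E_{-\omega}=E_\omega^\dagger,\qquad
\langle\psi|E_\omega|\psi\rangle=\theta\,\frac{\nu(\omega)}\rho\,e^{i\omega x}.
\end{equation}
Moreover, every $c$ satisfies
\begin{equation}\label{eq:carry}
\Bigl\|\sum_\omega c(\omega)E_\omega\Bigr\|\le Cb^2\,\norm{G[c]}.
\end{equation}
Indeed, the matrix on the left is $\sum_{|y|\le b}G_y\otimes X_{-y}$, where $G_y$ keeps the entries of $G[c]$ with $|\lambda_j-\lambda_{j'}-yP|<P/2$. The matrix $G_y$ is an integral of the conjugates of $G[c]$ by $\mathrm{diag}(e^{i\lambda_jx})$ against a modulated Dirichlet kernel. That kernel has $L_1$ norm $O(\log P)=O(b)$, which gives \eqref{eq:carry}.

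\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Use the random encoding with a parameter strictly between $\max\{\beta,\log k\}$ and $\kappa(s)$. Take the largest $b$ with $b+b'<n$, and set the remaining sub-generators to zero. Since $b=n-O(\log n)$, we have $P/2>e^{\beta n}$ for large $n$. By Lemma~\ref{lem:cost}(a) and (c), it suffices to show that any given real $g$ of degree below $P/2$ with $\norm g_\infty\le1$ has cost less than $e^{sb}$ with the required probability.

We work on the event of Lemma~\ref{lem:flat}(a), applied with $2B$. On this event $\nu>0$, so $\Omega$ contains all integers of modulus below $P/2$.

Write $g=g_1+g_2$, where $g_1$ collects the Fourier coefficients of modulus greater than $\theta^{1/2}$. By Parseval's identity, $\sum|\hat g_1(\omega)|\le\theta^{-1/2}$. Hence $\cost(g_1)\le\theta^{-1/2}$ and $\norm{g_2}_\infty\le1+\theta^{-1/2}$. It follows that $c=\hat g_2$ satisfies $\tau(c)\le2\theta^{1/2}$. Note that $c$ does not depend on the encoding.

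To remove the factor $\nu/\rho$ in \eqref{eq:E}, fix an integer $\ell_0$ with $Pe^{-\ell_0\eta'b}\le1$ for large $b$, and put
\[
c'=c\sum_{\ell<\ell_0}(1-\nu/\rho)^\ell,\qquad M=\theta^{-1}\sum_\omega c'(\omega)E_\omega .
\]
The function $c'$ is a fixed linear combination of the functions $c\cdot(\nu/\rho)^\ell$ with $\ell<\ell_0$. By Lemma~\ref{lem:norm}, applied with $2B$, and by \eqref{eq:carry}, we have $\norm M\le Cb^2e^{\eta b/2}\theta^{-1/2}$ outside an event of probability at most $\ell_0e^{-2Bb}$.

By \eqref{eq:E}, the function $\langle\psi|M|\psi\rangle$ has Fourier coefficients $c\cdot\bigl(1-(1-\nu/\rho)^{\ell_0}\bigr)$. The coefficients of its difference from $g_2$ have absolute sum at most $Pe^{-\ell_0\eta'b}\le1$, so this difference has cost at most $1$. By subadditivity and \eqref{eq:par},
\[
\cost(g)\le\theta^{-1/2}+Cb^2e^{\eta b/2}\theta^{-1/2}+1<e^{sb}
\]
for large $b$. The total failure probability is at most $(\ell_0+1)e^{-2Bb}\le e^{-Bn}$.
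\end{proof}

\section{Proof of the Approximation Rate}\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $\gamma=\alpha/N$.

\emph{Lower bound.} Let $\beta>\beta_*$ and $s=\gamma\beta$, so that $\beta>\kappa(s)$. For fixed $c>0$, Lemma~\ref{lem:small} applies to $cg$ with $\sigma$ a constant multiple of $K^{-\alpha-N/2}$. By the Borel--Cantelli lemma, almost surely the $L_2$ distance from $cg$ to $\cF_n$ is at least a constant times $e^{-\alpha\beta n}$ for all large $n$. The set $\cF_n$ is closed under multiplication by numbers in $[-1,1]$, so countably many values of $c$ suffice to cover all $c\ne0$. Now let $\beta$ decrease to $\beta_*$ along a sequence.

\emph{A fixed block.} Let $\log k<\beta<\beta_*$ and $s=\gamma\beta$, so that $\beta<\kappa(s)$. For large $b$, Lemma~\ref{lem:flat} provides a realization of the random encoding in which $\nu\ge\rho/2$ and every residue is taken by at most $C_1$ indices. By \eqref{eq:E}, the matrices $\tilde E_\omega=\rho E_\omega/(\theta\nu(\omega))$ satisfy $\langle\psi|\tilde E_\omega|\psi\rangle=e^{i\omega x}$.

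The $(j,j'')$ block of $\sum_\omega E_\omega E_\omega^\dagger$ vanishes unless $\lambda_j\equiv\lambda_{j''}\pmod P$, and it has norm at most $4D$. This Hermitian matrix therefore has norm at most $4C_1D$. For large $b$, \eqref{eq:par} gives
\begin{equation}\label{eq:var}
\Bigl\|\sum_{|\omega|<P/2}\tilde E_\omega\tilde E_\omega^\dagger\Bigr\|\le\frac{16C_1P}{\theta}\le P^{1+2\gamma}.
\end{equation}
From now on $b$ and this block are fixed, and constants may depend on them.

\emph{The encoding.} Let $l_0=\lceil\sqrt n\rceil$ and $Q=P^{l_0}$. Give every variable a dense register with $Q^{N+2}\le Y<kQ^{N+2}$, which takes $O(\sqrt n)$ sub-generators. For each $l$ with $l_0\le l<l_1$, add a copy of the block with its eigenvalues multiplied by $P^l$. Take $l_1$ as large as possible while using fewer than $n$ sub-generators, and set the rest to zero. Then $l_1=n/(b+b')+O(\sqrt n)$.

Let $B_l$ be the set of $\omega\in\Z^N$ whose coordinates all have modulus below $P^l/2$, and let $g_l$ be the part of $g$ with frequencies in $B_l$. The pointwise variance of $g_l-g_{l-1}$ is $O(P^{-2\alpha l})$. By Lemma~\ref{lem:gauss}(c) with $y=l$ and the Borel--Cantelli lemma, almost surely
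\begin{equation}\label{eq:tail}
\norm{g-g_l}_\infty=O(lP^{-\alpha l}).
\end{equation}

\emph{The cost of $g_{l_1}$.} By Lemma~\ref{lem:cost}(d) and \eqref{eq:tail}, $\cost(g_{l_0})\le\norm g_\infty+o(1)$. Now let $l_0<l\le l_1$. Every integer of modulus below $P^l/2$ has a unique expansion
\[
y+\sum_{l_0\le i<l}y_iP^i,\qquad |y|<Q/2,\quad |y_i|<P/2 .
\]
For $\omega\in B_l$, expand each coordinate in this way. Let $F_\omega$ be the tensor product of the corresponding matrices $X_y$ and $\tilde E_{y_i}$, with the identity on all other registers. Then $\langle\psi|F_\omega|\psi\rangle=e^{i\omega\cdot x}$ and $F_{-\omega}=F_\omega^\dagger$. Hence
\[
M_l=\sum_{\omega\in B_l\setminus B_{l-1}}\sigma_\omega\zeta_\omega F_\omega
\]
is Hermitian and represents $g_l-g_{l-1}$. The sum $\sum_{\omega\in B_l}F_\omega F_\omega^\dagger$ factors over the registers, so \eqref{eq:var} yields
\[
\Bigl\|\sum_{\omega\in B_l\setminus B_{l-1}}\sigma_\omega^2F_\omega F_\omega^\dagger\Bigr\|
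\le CP^{-lN(1+2\gamma)}\bigl(4Q\,P^{(1+2\gamma)(l-l_0)}\bigr)^N\le C'Q^{-2\alpha}.
\]
By Lemma~\ref{lem:gauss}(a) with $y=n$, all $M_l$ have norm $O(nQ^{-\alpha})$ outside an event of probability at most $2nk^{nN}e^{-n^2/2}$. These probabilities are summable in $n$. Almost surely, therefore,
\[
\cost(g_{l_1})\le\norm g_\infty+o(1)+O(n^2Q^{-\alpha})=\norm g_\infty+o(1).
\]

If $\norm{cg}_\infty<1$, then for large $n$ Lemma~\ref{lem:cost}(c) realizes $cg_{l_1}$ in every shape. By \eqref{eq:tail}, its uniform error is at most
\[
\exp\Bigl(-\alpha n\frac{\log P}{b+b'}+o(n)\Bigr).
\]
Finally, $(\log P)/(b+b')\to\beta$ as $b\to\infty$. Let $b\to\infty$ and $\beta\uparrow\beta_*$ along sequences.
\end{proof}

\section{Proof of Non-Universality}\label{app:nonuniv}

We use two published results. The first is due to Woodall \cite{Woodall} and to Hajela and Seymour \cite{HS}. For $X,X'\subseteq\{0,1\}^m$, with sums taken in $\Z^m$,
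\begin{equation}\label{eq:cube}
|X+X'|\ge(|X||X'|)^{\log_43}.
\end{equation}
The second is the main Rademacher estimate of Rudelson and Vershynin \cite[Section~3]{RV}, applied to the rows of the Fourier matrix. Let $\xi_0,\dots,\xi_{K-1}$ be independent uniform signs, and put $c(\omega)=K^{-1}\sum_l\xi_le^{-2\pi i\omega l/K}$. For $2\le d\le K$ and an absolute constant $C$,
\begin{equation}\label{eq:rip}
\E\max_{S\subseteq\Z/K\Z,\ |S|\le d}\bigl\|(c(\mu-\lambda))_{\lambda,\mu\in S}\bigr\|\le C\sqrt{d/K}\,\log^2K .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nonuniv}]
Let $K$ be large and $d=\lfloor(2K)^{\log_32}\rfloor$. Denote the right-hand side of \eqref{eq:rip} by $\eta_K$, so that $\eta_K\to0$. Fix signs for which the maximum in \eqref{eq:rip} is at most $\eta_K$, and define
\[
g(x)=\sum_{l=0}^{K-1}\xi_lJ(x-2\pi l/K),\qquad
J(x)=\frac1K\sum_{|\omega|<K}\Bigl(1-\frac{|\omega|}K\Bigr)e^{i\omega x}.
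\]
These translates of the Fej\'er kernel are nonnegative and sum to $1$, so $\norm g_\infty\le1$. We have $\hat g(\omega)=(1-|\omega|/K)_+\,c(\omega)$ and $\sum_{\omega\in[K]}|c(\omega)|^2=1$. Hence
\[
\norm g_2^2=\sum_{\omega\in[K]}|c(\omega)|^2\Bigl(\bigl(1-\tfrac\omega K\bigr)^2+\bigl(\tfrac\omega K\bigr)^2\Bigr)\ge\frac12 .
\]

Consider a QNN as in the theorem. After subtracting a constant from each sub-generator, its encoding is integer. Since $|\Omega|$ equals the number of words, distinct words have distinct frequencies. Let $S$ be the part of $\Lambda$ in an interval of $K$ consecutive integers, and let $X=\{e_j\mid\lambda_j\in S\}$. Applying \eqref{eq:cube} to $X$ and $(1,\dots,1)-X$ gives
\[
|S|^{\log_23}\le|\Delta X|=|\Delta S|<2K .
\]
Thus $|S|\le d$, and the elements of $S$ are distinct modulo $K$.

Partition $\Z$ into intervals of $K$ consecutive integers with a uniformly random offset. Two integers $\lambda,\mu$ lie in the same interval with probability $(1-|\mu-\lambda|/K)_+$. So $(\hat g(\mu-\lambda))_{\lambda,\mu\in\Lambda}$ is an average of block-diagonal matrices whose blocks are among those in \eqref{eq:rip}. Its norm is therefore at most $\eta_K$. Lemma~\ref{lem:corr} gives $|\langle f,g\rangle|\le B\eta_K$, and hence
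\[
\norm{f-g}_2\ge\norm g_2-\frac{|\langle f,g\rangle|}{\norm g_2}\ge\frac1{\sqrt2}-\sqrt2\,B\eta_K\ge\frac12
\]
once $K$ is large in terms of $B$.
\end{proof}

\end{document}
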